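# EXACT MODERATE AND LARGE DEVIATIONS OF SAMPLE QUANTILES, ORDER STATISTICS AND SUMS UNDER m-DEPENDENCE

Claude

*Autonomous unpublished manuscript*

We prove the Bahadur–Rao theorem for every stationary m-dependent sequence that satisfies Cramér's condition and has positive asymptotic variance. No Markov structure, block-factor representation or conditional smoothness is assumed. The limiting cumulant generating function is analytic and strictly convex throughout the interior of its domain, and tail probabilities are determined up to a factor $1+o(1)$ at every level attained there by its derivative. For a continuous marginal distribution, this gives exact tail asymptotics for sample quantiles and central order statistics without moment or variance assumptions. The results cover fixed deviations, apart from a boundary case, and the whole moderate zone when the density is continuous and positive at the quantile.

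Keywords: Bahadur–Rao theorem, large deviation, moderate deviation, order statistics, sample quantiles, stationary m-dependent random variables

## 1. INTRODUCTION

When a sample quantile is used to measure risk, one wants the probability that it misses its target by a given amount. A deviation principle gives only the leading term of the logarithm of this probability. In this paper we find the probability itself for m-dependent data.

Recall that $\{X_i, i\in\mathbb Z\}$ is m-dependent if two subfamilies are independent whenever their index sets are at distance greater than $m$. We always assume strict stationarity, so indexing by $\mathbb Z$ is no restriction. Let $F$ be the distribution function of $X_1$, and let $X_{(1)}\le\dots\le X_{(n)}$ be the ordered values of $X_1,\dots,X_n$. For $0<p<1$, the quantile and the sample quantile are

$$\xi_p=\inf\{x:F(x)\ge p\},\qquad \hat\xi_{np}=X_{(\lceil np\rceil)}.$$

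Sen [20] proved asymptotic normality of $\hat\xi_{np}$ under m-dependence. Wu, Wang and Hu [21] obtained the following result, whose independent case for sample quantiles is due to Xu and Miao [22].

**THEOREM 1.1:** *Let $\{X_i\}$ be stationary and m-dependent. Let $F$ be continuous, with a density $f$ that is continuous and positive near $\xi_p$. If $b_n\to\infty$, $b_n=o(\sqrt n)$ and $k=np+o(b_n\sqrt n)$, then for $r>0$,*

$$\frac1{b_n^2}\log P\Big(|X_{(k)}-\xi_p|\ge \frac{rb_n}{\sqrt n}\Big)\to-\frac{f^2(\xi_p)r^2}{2\delta^*},$$

*where $\delta^*=\sum_{|i|\le m}\operatorname{Cov}(I(X_0>\xi_p),I(X_i>\xi_p))$.*

For independent data much more is known. The event $\{X_{(k)}>x\}$ says that a sum of indicators is at least $n-k+1$, so the theorem of Bahadur and Ranga Rao [2] applies (see also Petrov [18]).

**THEOREM 1.2:** *Let $S_n$ be a sum of $n$ independent copies of a non-constant variable $Y$. Let $\theta>0$ be interior to the set where $\Lambda(\theta)=\log Ee^{\theta Y}$ is finite, and put $a=\Lambda'(\theta)$. Then*

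$$P(S_n\ge na)\sim \frac{K\,e^{-n(\theta a-\Lambda(\theta))}}{\sqrt{2\pi n\Lambda''(\theta)}}.$$

*Here $K=1/\theta$ if $Y$ is non-lattice, and $K=h/(1-e^{-h\theta})$ if $Y$ has span $h$ and $na$ lies on the lattice of $S_n$.*

For general m-dependent sequences, logarithmic large deviations of bounded sums follow from Bryc [3]. Results with relative error go back to Heinrich [10], and recent Cramér-type theorems under dependence include Liu, Liu and Lu [16] and Jirak [14]. These concern moderate deviations, where the exponential tilt is small. Exact large deviations are known for Markov chains under recurrence conditions (Jensen [13]). They are also known when suitable behavior of the complex moment generating function, or of a transfer operator, is assumed (Chaganty and Sethuraman [5], Fernando and Hebbar [6]). Without such structure, characteristic functions are usually controlled by conditional smoothness hypotheses, as in Götze and Hipp [7] and, for quantiles, Lahiri and Sun [15].

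An m-dependent sequence need not be a function of finitely many consecutive independent variables (Burton, Goulet and Meester [4], Holroyd and Liggett [11]), so the usual reduction to a Markov chain is unavailable. We show that m-dependence alone supplies the required estimates, at every tilt interior to the domain and at every frequency. To our knowledge, neither Theorem 1.2 nor the analyticity of $\Lambda$ away from the origin was previously known in this generality.

The main step is to subtract from the complex weight of a block a small term that ignores $m$ consecutive observations. This term creates an exact renewal, and it can be chosen so that the remainder grows at a strictly smaller exponential rate. When no such choice exists, an exact cancellation takes its place.

Several ingredients have precedents. Splitting off a term of rank one is familiar from Markov additive processes (Ney and Nummelin [17]). Identity (4.2) is known for 1-dependent indicators (see Pitman and You [19]). The description of exceptional frequencies by a coboundary equation follows Guivarc'h and Hardy [9] and Aaronson and Denker [1].

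Section 2 states the results. Section 3 derives them from one main lemma, which is proved in Section 4. We write $I(A)$ for an indicator, $\Phi$ for the standard normal distribution function, and $T$ for the shift, so that $X_i\circ T=X_{i+1}$. All random variables are functions of $\{X_i\}$. Constants $C<\infty$ and $\kappa\in(0,1)$ may change from line to line and may depend on the law of the sequence. We take $m\ge1$ without loss of generality.

## 2. MAIN RESULTS

We begin with sums. Let $\varphi$ be a real Borel function, $Y_i=\varphi(X_i)$ and $S_n=Y_1+\dots+Y_n$. Our assumptions are

$$Ee^{\delta|Y_1|}<\infty\ \text{ for some }\delta>0,\qquad \sigma^2=\sum_{|i|\le m}\operatorname{Cov}(Y_0,Y_i)>0.\tag{2.1}$$

Put $\Lambda(\theta)=\limsup_n n^{-1}\log Ee^{\theta S_n}$, and let $D$ be the interior of $\{\Lambda<\infty\}$. By Hölder's inequality, $D$ is an interval containing $0$.

Call $\{Y_i\}$ *arithmetic* if there are $h>0$, $\gamma\in\mathbb R$ and a random variable $g\in[0,h)$ such that

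$$Y_1-\gamma-g+g\circ T\in h\mathbb Z\quad\text{a.s.}\tag{2.2}$$

**THEOREM 2.1:** *Let $\{X_i\}$ be stationary and m-dependent, and assume (2.1).*

*(i) $\Lambda$ is analytic on $D$, and $\Lambda''>0$ there. There is a positive analytic function $c$ on $D$ such that, locally uniformly,*

$$Ee^{\theta S_n}=c(\theta)e^{n\Lambda(\theta)}(1+O(\kappa^n)).$$

*(ii) If $\{Y_i\}$ is arithmetic, there is a largest $h$ for which (2.2) can hold, called the span. For the corresponding $g$ and every $\theta\in D$, the measures*

$$A\mapsto e^{-n\Lambda(\theta)}E\big[e^{\theta S_n}I(g-g\circ T^n\in A)\big]$$

*converge in total variation to a measure $\nu_\theta$ of mass $c(\theta)$.*

In the arithmetic case, let $h$ be the span and let $\langle u\rangle\in[0,h)$ be the residue of $u$ modulo $h$. For positive $\theta\in D$, define

$$K(\theta,u)=\frac{h}{1-e^{-h\theta}}\int e^{-\theta\langle u+v\rangle}\,\nu_\theta(dv).$$

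This function is positive and $h$-periodic in $u$. The exact deviation theorem for sums is as follows.

**THEOREM 2.2:** *Under the assumptions of Theorem 2.1, write $a=\Lambda'(\theta)$, $\Lambda^*(a)=\theta a-\Lambda(\theta)$ and $\sigma_n^2=n\Lambda''(\theta)$. Let $n\to\infty$.*

*(i) Uniformly for $\theta$ in compact subsets of $D\cap[0,\infty)$,*

$$P(S_n\ge na)=e^{-n\Lambda^*(a)}\,e^{\theta^2\sigma_n^2/2}\big(1-\Phi(\theta\sigma_n)\big)\,e^{O(\theta+n^{-1/2})}.\tag{2.3}$$

*(ii) If $\{Y_i\}$ is not arithmetic, then uniformly on compact subsets of $D\cap(0,\infty)$,*

$$P(S_n\ge na)=\frac{c(\theta)}{\theta\sigma_n\sqrt{2\pi}}\,e^{-n\Lambda^*(a)}(1+o(1)).\tag{2.4}$$

*(iii) If $\{Y_i\}$ is arithmetic, then uniformly on compact subsets of $D\cap(0,\infty)$,*

$$P(S_n\ge na)=\frac{K(\theta,n\gamma-na)}{\sigma_n\sqrt{2\pi}}\,e^{-n\Lambda^*(a)}(1+O(n^{-1})).\tag{2.5}$$

For order statistics, take $Y_i=I(X_i>x)$ and mark the corresponding objects with the subscript $x$. The largest possible frequency of exceedances is

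$$\bar a(x)=\lim_n n^{-1}\operatorname{ess\,sup}\sum_{i=1}^nI(X_i>x).$$

Under m-dependence it can be smaller than $1$.

**THEOREM 2.3:** *Let $\{X_i\}$ be stationary and m-dependent with $F$ continuous, and let $0<F(x)<1$. Then (2.1) holds, $D=\mathbb R$, the span $h_x$ is a positive integer, and $\Lambda_x'$ maps $[0,\infty)$ bijectively onto $[1-F(x),\bar a(x))$.*

*Put $a=(n-k+1)/n$. When $a$ lies in this interval, define $\theta$ by $\Lambda'_x(\theta)=a$.*

*(i) $P(X_{(k)}>x)$ is given by (2.3), uniformly for bounded $\theta\ge0$ and for $x$ in compact subsets of $\{0<F<1\}$.*

*(ii) For each $x$, it is given by (2.5), uniformly for $\theta$ in compact subsets of $(0,\infty)$. If $h_x=1$, the factor $K$ equals $c_x(\theta)/(1-e^{-\theta})$. The formula is also uniform on compact sets of levels $x$ with $h_x=1$.*

*(iii) If $n-k+1>(n+m)\bar a(x)$, then $P(X_{(k)}>x)=0$.*

We single out the two regimes of most interest for sample quantiles.

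**COROLLARY 2.1:** *(i) Under the assumptions of Theorem 1.1, put $x_n=\xi_p+rb_n/\sqrt n$ and $J_n=n\Lambda^*_{x_n}((n-k+1)/n)$. Then*

$$P(X_{(k)}>x_n)\sim\frac{\sqrt{\delta^*}}{\sqrt{2\pi}\,f(\xi_p)rb_n}\,e^{-J_n},\qquad J_n\sim\frac{f^2(\xi_p)r^2b_n^2}{2\delta^*}.$$

*(ii) Under the assumptions of Theorem 2.3, fix $x$ with $p<F(x)<1$, and put $k=\lceil np\rceil$. If $1-p<\bar a(x)$ and $\Lambda'_x(\theta)=1-p$, then*

$$P(\hat\xi_{np}>x)=\frac{K_x(\theta,n\gamma_x-n+k-1)\,e^{\theta(k-np-1)}}{\sqrt{2\pi n\Lambda_x''(\theta)}}\,e^{-n\Lambda_x^*(1-p)}(1+O(n^{-1})).$$

*If $1-p>\bar a(x)$, the probability is zero for all large $n$.*

*Remark 1:* Lower tails follow by changing signs, so Corollary 2.1(i) contains Theorem 1.1. For independent summands, $c\equiv1$ and $g$ is constant, and (2.4) and (2.5) are the formulas of Theorem 1.2. We make no claim in the boundary case $1-p=\bar a(x)$, or for sums at levels outside $\Lambda'(D)$.

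*Remark 2:* The periodic factor is needed even for 1-dependent samples. Let $\epsilon_i$ be independent Bernoulli$(1/3)$ variables, and let $X_i$ be $|\epsilon_i-\epsilon_{i-1}|$ plus an independent uniform variable on $(0,1)$. Take $x=1$. By the law of large numbers, $\epsilon_0$ is a function of $\{X_i\}$, and (2.2) holds with $h=2$, $\gamma=0$, $g=\epsilon_0$. The transfer matrix for $Ee^{zS_n}$ is

$$\frac13\begin{pmatrix}2&\sqrt2e^z\\ \sqrt2e^z&1\end{pmatrix}.$$

Its spectral radius at $z=it$ is less than $1$ unless $t\in\pi\mathbb Z$, so the span is $2$. At $z=\theta$, its positive unit eigenvector satisfies $u_0>u_1$. Put $\alpha_0=u_0\sqrt{2/3}$ and $\alpha_1=u_1\sqrt{1/3}$. Then $\nu_\theta$ gives mass $\alpha_0^2+\alpha_1^2$ to the even integers and the smaller mass $2\alpha_0\alpha_1$ to the odd integers. Hence the constant in (2.5) changes with the parity of $n-k$.

## 3. PROOFS OF MAIN RESULTS

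We use two lemmas. The first collects known facts: part (i) is Theorem 1.1 of Janson [12], and part (ii) follows by scaling the extremal functions of Graham and Vaaler [8].

**LEMMA 3.1:** *(i) If $\{Y_i\}$ is stationary, m-dependent and square integrable, and $\sigma^2=0$, then $Y_i-EY_i=g_i-g_{i-1}$ for a stationary $(m-1)$-dependent sequence $\{g_i\}$.*

*(ii) For every $\varepsilon>0$ there are continuous integrable functions $\psi_\pm$ with compactly supported Fourier transforms such that $\psi_-(y)\le e^{-y}I(y\ge0)\le\psi_+(y)$ and $\int(\psi_+-\psi_-)<\varepsilon$.*

Let $\mathcal A$ be the set of real $t$ for which the unitary operator $\mathcal U_tH=e^{itY_1}H\circ T$ on $L^2(P)$ has an eigenfunction. Let $V$ and $V'$ be real random variables, measurable with respect to $\sigma(X_i,i\le0)$ and $\sigma(X_i,i\ge1)$ respectively. Define complex measures on $\mathbb R$ by

$$M_n(z)(A)=E\big[e^{zS_n}I(V-V'\circ T^n\in A)\big].$$

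The second lemma is the core of the paper and is proved in Section 4.

**LEMMA 3.2:** *Assume the first condition in (2.1), and let $\theta\in D$. The following hold for all large $n$, with discs and constants that do not depend on $V,V'$.*

*(i) On a complex disc centered at $\theta$, the function $\Lambda$ extends analytically and*

$$\|e^{-n\Lambda(z)}M_n(z)-\nu_z\|_{TV}\le C\kappa^n.$$

*Here $z\mapsto\nu_z$ is bounded and analytic in total variation, and $c(z)=\nu_z(\mathbb R)$ has no zeros.*

*(ii) If $t\notin\mathcal A$, then $\|M_n(z)\|_{TV}\le C\kappa^ne^{n\Lambda(\operatorname{Re}z)}$ on a disc centered at $\theta+it$.*

*(iii) Suppose that $F$ is continuous and $\varphi=I(\cdot>x_0)$. Then the discs and constants in (i) and (ii) can be chosen to serve also for $I(\cdot>x)$, for all $x$ near $x_0$. Moreover, $\Lambda_x(z)$ and $c_x(z)$ are jointly continuous.*

**Proof of Theorem 2.1:** Lemma 3.2(i) gives all of part (i) except $\Lambda''>0$. By Cauchy's estimates it also gives

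$$\frac{d^j}{d\theta^j}\log Ee^{\theta S_n}=n\Lambda^{(j)}(\theta)+O(1),\qquad j=1,2.\tag{3.1}$$

In particular, $\Lambda'(0)=EY_1$ and $\Lambda''(0)=\sigma^2$.

The shift is mixing, so an eigenfunction of $\mathcal U_t$ has constant modulus. Taking products and conjugates shows that $\mathcal A$ is a group. Writing a unimodular eigenfunction as $e^{itg}$ shows that $t\ne0$ lies in $\mathcal A$ exactly when (2.2) can hold with $h=2\pi/|t|$.

Next, such a $g$ is measurable with respect to both $\sigma(X_i,i\ge1)$ and $\sigma(X_i,i\le0)$, up to null sets. Indeed, let $H$ depend on finitely many coordinates. By the mean ergodic theorem, its projection on the eigenspace with eigenvalue $\lambda$ is the Cesàro limit both of $\lambda^{-n}\mathcal U_t^nH$ and of $\lambda^n\mathcal U_t^{-n}H$. For large $n$ these are measurable with respect to the first and the second $\sigma$-field respectively. Such $H$ are dense in $L^2(P)$, which proves the claim.

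We may therefore take $V=V'=g$. Summing (2.2) gives

$$S_n-n\gamma-(g-g\circ T^n)\in h\mathbb Z,\tag{3.2}$$

so $|\int e^{-itv}M_n(it)(dv)|=1$. For small $t\neq0$ this contradicts Lemma 3.2(i), because $\operatorname{Re}\Lambda(it)=-\sigma^2t^2/2+o(t^2)<0$. Hence $\mathcal A$ is either $\{0\}$ or $(2\pi/h)\mathbb Z$ for some $h>0$. In the second case this $h$ is the span, and Lemma 3.2(i) gives part (ii).

Finally, let $P_{n,\theta}$ have density $e^{\theta S_n}/Ee^{\theta S_n}$ with respect to $P$. If $\Lambda''(\theta)=0$, then by (3.1) the variance of $S_n$ under $P_{n,\theta}$ is bounded. Consequently $|Ee^{(\theta+it)S_n}|\ge\frac12Ee^{\theta S_n}$ for all small $t$ and all large $n$. Lemma 3.2(ii) then puts all small $t$ in $\mathcal A$, which is impossible. ∎

**Proof of Theorem 2.2:** Let $\mu_n$ be the law of $S_n-na$ under $P_{n,\theta}$. By Theorem 2.1,

$$P(S_n\ge na)=c(\theta)e^{-n\Lambda^*(a)}(1+O(\kappa^n))\int_{[0,\infty)}e^{-\theta y}\mu_n(dy).\tag{3.3}$$

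All estimates below are uniform in $\theta$ by compactness. By Lemma 3.2(i), there is $t_0>0$ such that the characteristic function of $\mu_n$ satisfies

$$\hat\mu_n(t)=e^{n(\Lambda(\theta+it)-\Lambda(\theta)-ita)}(1+O(|t|)),\qquad |t|\le t_0.$$

Here we used that the last factor is analytic, uniformly bounded and equal to $1$ at $t=0$. After decreasing $t_0$, Taylor's formula gives

$$|\hat\mu_n(u/\sigma_n)-e^{-u^2/2}|\le Cn^{-1/2}(|u|+|u|^3)e^{-u^2/4},\qquad |u|\le t_0\sigma_n.\tag{3.4}$$

(i) By (3.4) and Esseen's smoothing inequality, the distribution function of $\mu_n$ is uniformly within $Cn^{-1/2}$ of $\Phi(\cdot/\sigma_n)$. The function $e^{-\theta y}I(y\ge0)$ has total variation at most $2$. Hence the integral in (3.3) equals

$$e^{\theta^2\sigma_n^2/2}(1-\Phi(\theta\sigma_n))+O(n^{-1/2}).$$

The first term is of exact order $(1+\theta\sqrt n)^{-1}$, and $c(\theta)=1+O(\theta)$. So the ratio of $P(S_n\ge na)$ to the main term of (2.3) is $1+O(\theta+n^{-1/2})$.

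It remains to bound this ratio from below when $\theta$ stays away from $0$. The same normal approximation gives $\mu_n([0,L])\ge n^{-1/2}$ for a large constant $L$ and all large $n$. The integral in (3.3) is then at least $e^{-\theta L}n^{-1/2}$, as required.

(ii) Here $\mathcal A=\{0\}$. By Lemma 3.2(ii), $\hat\mu_n$ is exponentially small on compact sets not containing $0$. Fourier inversion and (3.4) give

$$\theta\sigma_n\sqrt{2\pi}\int\psi_\pm(\theta y)\,\mu_n(dy)\to\int\psi_\pm$$

for the functions of Lemma 3.1(ii). Let $\varepsilon\to0$ and use (3.3).

(iii) Put $z=\theta+it$. For every integer $j$, expanding the geometric series shows that

$$I(j\ge0)=\frac h{2\pi}\int_{-\pi/h}^{\pi/h}\frac{e^{zhj}}{1-e^{-hz}}\,dt.$$

Apply this with $hj=S_n-na-\langle S_n-na\rangle$, and take $V=V'=g$. By (3.2),

$$P(S_n\ge na)=\frac1{2\pi}\int_{-\pi/h}^{\pi/h}\frac{he^{-zna}}{1-e^{-hz}}\int e^{-z\langle n\gamma-na+v\rangle}M_n(z)(dv)\,dt.$$

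By Lemma 3.2(ii), the range $|t|>t_0$ contributes $O(\kappa^ne^{-n\Lambda^*(a)})$. For $|t|\le t_0$, the integrand is

$$e^{-n\Lambda^*(a)}e^{n(\Lambda(z)-\Lambda(\theta)-ita)}\big(K(z,n\gamma-na)+O(\kappa^n)\big).$$

The function $K(z,u)$ is analytic and bounded near $\theta$, uniformly in $u$. Substitute $t=y/\sigma_n$ and expand. The terms of relative order $n^{-1/2}$ are odd in $y$ and integrate to zero. We obtain

$$P(S_n\ge na)=\frac{e^{-n\Lambda^*(a)}}{\sigma_n\sqrt{2\pi}}\big(K(\theta,n\gamma-na)+O(n^{-1})\big).$$

Since $K(\theta,u)\ge he^{-h\theta}c(\theta)$, this is (2.5). ∎

**Proof of Theorem 2.3:** The indicators are bounded, so $D=\mathbb R$. Suppose that $\sigma^2=0$. Lemma 3.1(i) gives $e^{2\pi ig_n}=e^{-2\pi inEY_1}e^{2\pi ig_0}$. Since $g_0$ and $g_m$ are independent, $e^{2\pi ig_0}$ is constant, and hence $EY_1\in\mathbb Z$. This contradicts $0<F(x)<1$, so (2.1) holds.

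As $2\pi\in\mathcal A$, the span is an integer. Reducing (2.2) modulo $1$ shows that $e^{2\pi ig}$ is an eigenfunction of $T$, hence constant. Thus $\gamma$ is an integer and $g$ can be taken integer-valued. If $h_x=1$, we may take $g=0$ and $\gamma=0$.

Put $L_n=\operatorname{ess\,sup}S_n$. This sequence is subadditive, so $\bar a(x)$ exists. Intervals of length $n$ separated by gaps of $m$ sites are independent. Hence $L_{j(n+m)}\ge jL_n$, and so $L_n\le(n+m)\bar a(x)$. For the same reason, if $\theta\ge0$,

$$\frac{\theta L_n+\log P(S_n=L_n)}{n+m}\le\Lambda_x(\theta)\le\theta\bar a(x).$$

Therefore $\Lambda'_x(\theta)\uparrow\bar a(x)$ as $\theta\to\infty$.

Since $\{X_{(k)}>x\}=\{S_n\ge n-k+1\}$, the bound on $L_n$ proves (iii), and Theorem 2.2 proves (i) and (ii) for fixed $x$. By Lemma 3.2(iii), the positive functions $\Lambda_x''(\theta)$ and $c_x(\theta)$ are jointly continuous, and the estimates of Lemma 3.2 are locally uniform in $x$. The proof of Theorem 2.2 therefore gives the stated uniformity. ∎

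**Proof of Corollary 2.1:** In (i),

$$a-\Lambda'_{x_n}(0)=F(x_n)-\frac{k-1}n\sim \frac{f(\xi_p)rb_n}{\sqrt n}.$$

Also $\Lambda''_x(\theta)\to\delta^*$ as $(x,\theta)\to(\xi_p,0)$. Hence $\theta\sim f(\xi_p)rb_n/(\delta^*\sqrt n)\to0$, $\theta\sigma_n\to\infty$ and $J_n\sim n\delta^*\theta^2/2$. Apply Theorem 2.3(i) and the relation $e^{y^2/2}(1-\Phi(y))\sim(y\sqrt{2\pi})^{-1}$.

In (ii), $a=1-p+(np-k+1)/n$. The solution of $\Lambda_x'=a$ is $\theta+O(n^{-1})$, and

$$n\Lambda_x^*(a)=n\Lambda_x^*(1-p)+\theta(np-k+1)+O(n^{-1}).$$

Apply Theorem 2.3(ii). The last assertion follows from Theorem 2.3(iii). ∎

## 4. PROOF OF LEMMA 3.2

Write $S(B)=\sum_{i\in B}Y_i$. Choose $\alpha>1$ with $\alpha\theta\in D$. Then choose $\ell_0\ge m$ and $K_0\ge1$ such that $Ee^{\alpha\theta S_n}\le K_0^n$ for $n\ge\ell_0$. Steps 1 and 2 hold for every integer $\ell\ge\ell_0$.

**Step 1. A multiplicative norm.** A *block* is an interval of integers with length in $[\ell,2\ell)$. A *weight* on a block $B$ is a complex function $q$ of $\{X_i,i\in B\}$ for which

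$$\|q\|=2(1+K_0^{2\ell})\,\Big\|\frac{q}{1+e^{\theta S(B)}}\Big\|_{L^{2\beta}}<\infty,\qquad \frac1\alpha+\frac1\beta=1.$$

For weights $q_1,\dots,q_n$ on consecutive blocks $B_1,\dots,B_n$, we have

$$E|q_1\cdots q_n|\le\|q_1\|\cdots\|q_n\|.\tag{4.1}$$

To see this, note first that an omitted block separates independent variables. Expanding the product therefore gives $E\prod_i(1+e^{\alpha\theta S(B_i)})\le(1+K_0^{2\ell})^n$. Now apply Hölder's inequality to $\prod_i(1+e^{\theta S(B_i)})$ and the product of the quotients. Bound the latter by the Cauchy–Schwarz inequality, using that the odd blocks are independent and so are the even blocks. This proves (4.1). By independence, it remains true when some blocks are omitted.

By Cramér's condition, $z\mapsto e^{zS(B)}$ is analytic in this norm near each point $\theta+it$.

From now on, block $i$ is $((i-1)\ell,i\ell]$, and $q_i$ denotes the translate to block $i$ of a weight $q$ on block $1$. Put

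$$Z_n(q)=E(q_1\cdots q_n),\quad Z_0(q)=1,\qquad \zeta_q(s)=\sum_{n\ge0}Z_n(q)s^{n+1}.$$

For a constant $\varepsilon$, expand $\prod_i(q_i+\varepsilon)$ and factor at the constant terms. This gives the identity of formal power series

$$\zeta_{q+\varepsilon}=\frac{\zeta_q}{1-\varepsilon\zeta_q}.\tag{4.2}$$

Let $\rho=\limsup_n(Ee^{\theta S_{\ell n}})^{1/n}$. It is finite, and it is positive by Jensen's inequality. Set $W=e^{\theta S_\ell}/\rho$, so that $\zeta_W$ has radius of convergence $1$.

**Step 2. Subtracting a constant lowers the growth rate.** We claim that there is $\delta>0$ with the following property. For every small $\varepsilon>0$ there are $C$ and $\kappa<1$ such that

$$E\Big[\prod_{i=1}^n\big((W_i-\varepsilon)_++|q_i|\big)\,|q'|\Big]\le C\kappa^n\|q'\|\qquad\text{whenever }\|q\|\le\delta\varepsilon.\tag{4.3}$$

Here $q'$ is any weight on a block immediately following block $n$.

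Choose $M$ with $\|WI(W>M)\|\le1/4$. Put $A=(W-\varepsilon)_+$ and $A'=AI(W>M)$. Considering the first and last indices at which $W_i\le M$, we get

$$\begin{aligned}A_1\cdots A_n\le{}&\prod_{k=1}^nA'_k+M\sum_{i=1}^n\prod_{k\ne i}A'_k\\&+M^2\sum_{i<j}\Big(\prod_{k<i}A'_k\Big)A_{i+1}\cdots A_{j-1}\Big(\prod_{k>j}A'_k\Big).\end{aligned}$$

The middle product is independent of all blocks outside $[i,j]$. Define

$$N_n=4^{-n}+nM4^{-(n-1)}+M^2\sum_{1\le i<j\le n}4^{-(i-1)-(n-j)}Z_{j-i-1}(A).$$

Factoring out the middle products and applying (4.1) to the other factors yields the following rule.

> (R) Suppose that a product consists of disjoint runs of $A$'s, of lengths $n_1,n_2,\dots$, and of weights on other blocks. Then its absolute mean is at most $\prod_jN_{n_j}$ times the product of the norms of those weights. The runs may be adjacent.

Summing the definition of $N_n$ gives

$$N(s):=\sum_{n\ge0}N_ns^n\le C_0(1+\zeta_A(s)),\qquad 0\le s\le2,\tag{4.4}$$

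where $C_0$ depends only on $M$.

We show that $\zeta_A(1)\le2/\varepsilon$ for small $\varepsilon\le1$. Suppose not. Since $A\le W$, the series $\zeta_A$ is finite on $[0,1)$, so $\zeta_A(s)=2/\varepsilon$ for some $s<1$. Then $N(s)\le3C_0/\varepsilon$.

Write $W-\varepsilon=A-q$ with $q=(\varepsilon-W)_+$. As $W>0$, dominated convergence gives $\|q\|=o(\varepsilon)$. By (R), the series $\zeta_{W-\varepsilon}(s)$ converges absolutely, and

$$|\zeta_{W-\varepsilon}(s)-\zeta_A(s)|\le\sum_{j\ge1}N(s)^{j+1}\|q\|^j=o(1/\varepsilon).$$

Hence $\zeta_{W-\varepsilon}(s)>1/\varepsilon$. But (4.2) gives $\zeta_{W-\varepsilon}(s)=\zeta_W(s)/(1+\varepsilon\zeta_W(s))<1/\varepsilon$, a contradiction.

It follows that $N(1)<\infty$, so $N_n<1$ for some $n\ge1$. By (R), $Z_{kn+j}(A)\le N_n^kN_j$. Thus $\zeta_A$ has radius of convergence greater than $1$. By continuity and (4.4), there is $s_1\in(1,2)$ with $N(s_1)\le4C_0/\varepsilon$.

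Take $\delta=1/(16C_0)$, and let $\|q\|\le\delta\varepsilon$. By (R), the generating function at $s_1$ of the left side of (4.3) is at most

$$\|q'\|\sum_{j\ge0}N(s_1)^{j+1}(s_1\|q\|)^j\le2N(s_1)\|q'\|.$$

This proves (4.3).

**Step 3. A renewal decomposition at frequency $t$.** Let $J_0$ be an interval of $m$ sites, and put $\omega=e^{itS(J_0)}$. There are two cases.

*Case A.* There are bounded variables $G^-$ and $G^+$, depending on finitely many coordinates to the left and to the right of $J_0$ respectively, with $E(G^-\bar\omega G^+)\ne0$. Normalize them so that $\chi=G^-\bar\omega G^+$ has mean $1$. Choose $\ell$ large, and translate so that $J_0$ and all these coordinates lie in block $1$, at distance greater than $m$ from its complement. With $\Omega=e^{itS_\ell}$, the factor $\omega$ cancels from $v=\Omega\chi$. Therefore

$$v=v^-v^+,$$

where the bounded factors $v^-$ and $v^+$ depend on coordinates of the block to the left and to the right of $J_0$ respectively. For $t=0$, we simply take $\chi=v^\pm=1$ and any $\ell\ge\ell_0$.

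*Case B.* No such variables exist. Then $E(\omega\mid X_i,i\notin J_0)=0$. Place $J_0$ in block $1$, and take $\chi=1$ and $v=\Omega=e^{itS_\ell}$.

In both cases put $U=\Omega W$. For a weight $U'$, put $R=U'-\varepsilon v$. Since $|U-\varepsilon v|=|W-\varepsilon\chi|$, we have

$$|R|\le W-\varepsilon\operatorname{Re}\chi+q,\qquad q=q_\varepsilon+|U'-U|,$$

where $q_\varepsilon=|W-\varepsilon\chi|-W+\varepsilon\operatorname{Re}\chi$. We have $0\le q_\varepsilon\le2\varepsilon|\chi|$, and $q_\varepsilon/\varepsilon\to0$ pointwise. We may thus fix $\varepsilon$ so small that Step 2 applies and

$$\|q_\varepsilon\|+\|(\varepsilon-W)_+\|\le\delta\varepsilon/2.$$

Suppose that $\|U'-U\|\le\delta\varepsilon/2$. The variable $1-\operatorname{Re}\chi_i$ is centered and independent of all coordinates outside block $i$. Hence, by (4.3),

$$\begin{aligned}E|R_1\cdots R_nq'|&\le E\Big[\prod_{i=1}^n(W_i-\varepsilon\operatorname{Re}\chi_i+q_i)\,|q'|\Big]\\&=E\Big[\prod_{i=1}^n(W_i-\varepsilon+q_i)\,|q'|\Big]\le C\kappa^n\|q'\|.\end{aligned}\tag{4.5}$$

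Now let $z$ be near $\theta+it$, and fix $j\in[\ell,2\ell)$. Take $U'=e^{zS_\ell}/\rho$ and $q'=e^{z(S_{\ell n+j}-S_{\ell n})}$, and write $V''=V'\circ T^{\ell n+j}$. In $\rho^{-n}M_{\ell n+j}(z)$, expand each factor $U_i'=R_i+\varepsilon v_i$.

In Case B, every term containing some $v_i$ vanishes, as one sees by conditioning on the coordinates outside the copy of $J_0$ in block $i$. Thus (4.5) gives

$$\|M_{\ell n+j}(z)\|_{TV}\le C\kappa^n\rho^n.\tag{4.6}$$

In Case A, every factor $v_i$ cuts the term into two independent parts. Define

$$\begin{aligned}\mu^0_n&=E[R_1\cdots R_nq'I(V-V''\in\cdot)],& d_n&=E[v_0^+R_1\cdots R_nv^-_{n+1}],\\ \mu^-_n&=E[I(V\in\cdot)R_1\cdots R_nv^-_{n+1}],&\mu^+_n&=E[v_0^+R_1\cdots R_nq'I(-V''\in\cdot)].\end{aligned}$$

Write $d(s)=\sum_{n\ge0}d_ns^n$, and similarly for the other three sequences. Summing over the positions of the cuts gives

$$\sum_{n\ge0}\rho^{-n}M_{\ell n+j}(z)s^n=\mu^0(s)+\frac{\varepsilon s\,\mu^-(s)*\mu^+(s)}{\Delta(s)},\qquad\Delta(s)=1-\varepsilon s\,d(s),\tag{4.7}$$

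where $*$ denotes convolution of measures. By (4.5), the four series converge uniformly on a disc of radius greater than $1$, in total variation where appropriate. By (4.1), they are continuous in $(U',q')$, uniformly in $V,V'$, and analytic in $z$. It remains to locate the zeros of $\Delta$.

**Step 4. The tilted measure.** Put $\widetilde W=W-\varepsilon$ and $\tilde\zeta=\zeta_{\widetilde W}$. By (4.3), $Z_n(|\widetilde W|)\le C\kappa^n$. Hence $\zeta_W=\tilde\zeta/(1-\varepsilon\tilde\zeta)$ is meromorphic on a disc of radius greater than $1$. Its coefficients are positive, so by Pringsheim's theorem it has a pole at $1$. That is,

$$\varepsilon\tilde\zeta(1)=1.\tag{4.8}$$

For a function $H$ of blocks $a,\dots,b$ with $|H|\le C\prod_{i=a}^b(1+W_i)$, define

$$\mathcal E_{a,b}(H)=\varepsilon^2\sum_{i,j\ge0}E\big[\widetilde W_{a-i}\cdots\widetilde W_{a-1}\,H\,\widetilde W_{b+1}\cdots\widetilde W_{b+j}\big].$$

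The series converges with absolute values inside the expectations: bound $1+W$ by $2+|\widetilde W|$, expand and factor. Writing $W=\widetilde W+\varepsilon$ and using (4.8), we find

$$\mathcal E_{a,b+1}(HW_{b+1})=\mathcal E_{a,b}(H)=\mathcal E_{a-1,b}(W_{a-1}H).\tag{4.9}$$

Let $u_k$ be the coefficient of $s^k$ in $1+\varepsilon\zeta_W(s)$. Expanding up to the first constant factor gives

$$E[HW_{b+1}\cdots W_{b+n}]=\sum_{j=0}^nE[H\widetilde W_{b+1}\cdots\widetilde W_{b+j}]\,u_{n-j},\tag{4.10}$$

and the same holds on the left. Consequently

$$\mathcal E_{a,b}(H)=\lim_{s\uparrow1}\frac{\varepsilon^2}{(1+\varepsilon\zeta_W(s))^2}\sum_{i,j\ge0}s^{i+j}E[W_{a-i}\cdots W_{a-1}HW_{b+1}\cdots W_{b+j}].$$

Thus $\mathcal E_{a,b}$ is positive. It is countably additive by dominated convergence. By (4.9) and Kolmogorov's extension theorem, there is a finite $T^\ell$-invariant measure $Q$ on the sequence space such that

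$$\int\frac{H}{W_a\cdots W_b}\,dQ=\mathcal E_{a,b}(H).\tag{4.11}$$

By (4.8), its total mass is

$$\mathcal E_{1,1}(W_1)=\varepsilon^2\Big(\sum_{n\ge1}nZ_n(\widetilde W)+\varepsilon\tilde\zeta(1)^2\Big)=\varepsilon^2\tilde\zeta'(1).$$

Since $\int W_1^{-1}dQ=\varepsilon^2\tilde\zeta(1)^2=1$, the measure $Q$ is nonzero. Therefore $\tilde\zeta'(1)>0$, and the pole of $\zeta_W$ at $1$ is simple. As $|\zeta_W(s)|\le\zeta_W(|s|)$ for $|s|<1$, every pole on the unit circle is simple. Hence

$$\sup_nZ_n(W)<\infty.\tag{4.12}$$

By (4.10)–(4.12), uniformly in $n\ge0$,

$$\int\frac{I(W_0<\tau)}{W_0W_{n+1}}\,dQ\le C\sum_{i,j\ge0}E\big|\widetilde W_{-i}\cdots\widetilde W_{-1}I(W_0<\tau)\widetilde W_1\cdots\widetilde W_j\big|\to0\tag{4.13}$$

as $\tau\to0$. The same holds with $I(W_{n+1}<\tau)$. In particular, the variables $(W_aW_b)^{-1}$, $a<b$, are uniformly integrable under $Q$.

**Step 5. The zeros of $\Delta$.** Consider Case A with $U'=U$. We claim:

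> If $\Delta(s_0)=0$ and $|s_0|\le1$, then $|s_0|=1$, and $\mathcal U_t^\ell$ has an eigenfunction in $L^2(P)$ with eigenvalue $1/s_0$.

We first construct an eigenfunction under $Q$. Put $a_n=E[v_0^+U_1\cdots U_nv^-_{n+1}]$. The expansion of Step 3 gives $\sum_na_ns^n=d(s)/\Delta(s)$. This function has a pole at $s_0$, because $d(s_0)=1/(\varepsilon s_0)\neq0$. The $a_n$ are bounded by (4.12), so $|s_0|=1$. The Abel means of $a_ns_0^n$ do not tend to zero, and hence neither do the Cesàro means.

The copies of $J_0$ in blocks $0$ and $n+1$ separate the product defining $a_n$ from all blocks outside $[0,n+1]$. So (4.8) and (4.11) give

$$a_n=\int\frac{v_0^+}{W_0}\,\Omega_1\cdots\Omega_n\,\frac{v_{n+1}^-}{W_{n+1}}\,dQ.$$

By (4.13), if $\tau$ is small, the Cesàro means still fail to tend to zero after we insert $I(W_0\ge\tau)I(W_{n+1}\ge\tau)$ in the integral.

Let $\mathcal VH=s_0\Omega_1H\circ T^\ell$, a unitary operator on $L^2(Q)$, and let $G=v_1^-W_1^{-1}I(W_1\ge\tau)$. By the mean ergodic theorem, the Cesàro means of $\mathcal V^nG$ and of $\mathcal V^{-n}G$ converge to one and the same bounded function $\eta$, with $\mathcal V\eta=\eta$. The preceding paragraph shows that $\eta\ne0$. The two representations show that, up to $Q$-null sets, $\eta$ is a function of the blocks $i\ge1$ and also a function of the blocks $i\le0$.

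The measures $P$ and $Q$ may be mutually singular, so $\eta$ must be transferred to $P$. For $a\le0$ and $b\ge1$, put

$$Q_{a,b}=(W_{a-1}W_a\cdots W_{b+1})^{-1}Q.$$

A block on which the factor is constant separates independent variables. Hence (4.8) and (4.11) imply three facts:

- $Q_{a,b}$ agrees with $P$ on the blocks $a,\dots,b$;
- $Q_{a,b}$ and $Q_{a,b+1}$ agree on the $\sigma$-field of the blocks $i\le b$;
- $Q_{a,b}$ and $Q_{a-1,b}$ agree on the $\sigma$-field of the blocks $i\ge a$.

Let $H$ be a bounded function of the blocks $a,\dots,b$. Then $\eta H$ is measurable, up to $Q$-null sets, with respect to each of the last two $\sigma$-fields. Therefore

$$\Psi(H)=\int\eta H\,dQ_{a,b}$$

does not change when $[a,b]$ is enlarged. Moreover, $|\Psi(H)|\le\|\eta\|_\infty E|H|$. So $\Psi(H)=E(\eta'H)$ for some $\eta'\in L^\infty(P)$.

From $\mathcal V\eta=\eta$ and the invariance of $Q$, we get $\Psi(\bar\Omega_1H\circ T^\ell)=s_0\Psi(H)$. This means that

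$$s_0\Omega_1\,\eta'\circ T^\ell=\eta'\qquad P\text{-a.s.}$$

Suppose that $\eta'=0$. The identity $\int\eta H\,dQ_{a,b}=0$ then extends to all $P$-integrable functions $H$ of the blocks $a,\dots,b$. Apply it to $HW_{-k}\cdots W_k$, where $H$ is bounded and depends on finitely many blocks. For all large $k$ we obtain

$$\int\frac{\eta H}{W_{-k-1}W_{k+1}}\,dQ=0.$$

Approximate $\bar\eta$ in $L^1(Q)$ by uniformly bounded functions $H$ of this kind. Uniform integrability gives $\int|\eta|^2(W_{-k-1}W_{k+1})^{-1}dQ\to0$. But for every $k$ this integral is at least

$$L^{-2}\Big(\int|\eta|^2dQ-2\|\eta\|_\infty^2Q(W_1>L)\Big),$$

which is positive for large $L$. Thus $\eta'\ne0$, and the claim is proved.

**Step 6. Conclusion.** First let $t=0$. For $U'=W$ we have $\Delta=1-\varepsilon\tilde\zeta$. Since $T^\ell$ is mixing under $P$, Steps 4 and 5 show that $s=1$ is the only zero of $\Delta$ in the closed unit disc, and that it is simple. The same is then true in some disc $|s|\le s_2$ with $s_2>1$.

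By Rouché's theorem, for $z$ near $\theta$ the function $\Delta$ has exactly one zero $s(z)$ in that disc. It is simple, analytic in $z$, close to $1$, and real for real $z$. Applying the residue theorem to (4.7), we get

$$\rho^{-n}M_{\ell n+j}(z)=s(z)^{-n}\nu_{z,j}+O(s_2^{-n})$$

in total variation, where $\nu_{z,j}$ is bounded and analytic in $z$. The total mass of $\nu_{z,\ell}$ is nonzero at $z=\theta$, because $\zeta_W$ has a pole at $1$. It is therefore nonzero nearby. It follows that

$$\Lambda(z)=\ell^{-1}\log(\rho/s(z))$$

for real $z$ near $\theta$, and this formula extends $\Lambda$ analytically. In particular, $\rho=e^{\ell\Lambda(\theta)}$.

We have shown that $e^{-n\Lambda(z)}M_n(z)$ is within $O(\kappa^n)$ of a sequence of period $\ell$. The same argument applies with $\ell+1$ in place of $\ell$. The difference of the two periodic sequences is periodic and tends to zero, so they coincide. Having both periods, this sequence is constant. This proves (i).

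Next let $t\notin\mathcal A$. Then $\mathcal U_t^\ell$ has no eigenfunction, because the orbit of one would span a finite-dimensional subspace invariant under $\mathcal U_t$. In Case A, Step 5 shows that $\Delta$ has no zero in the closed unit disc when $U'=U$. Hence it is bounded away from zero on a slightly larger disc for all $U'$ near $U$. Cauchy's estimate in (4.7) now gives (4.6), which we already know in Case B. Since $\rho=e^{\ell\Lambda(\theta)}$ and $\Lambda$ is continuous, (ii) follows.

Finally, suppose that $F$ is continuous, and keep the norm and the weights $U$, $W$, $v$ constructed at the level $x_0$. The weight $\exp\{z\sum_{i\in B}I(X_i>x)\}$ is jointly continuous in $(x,z)$ in that norm, and analytic in $z$. The bound (4.5), the cancellation in Case B and the identity (4.7) hold for every weight $U'$ near $U$, as do the applications of Rouché's theorem and Cauchy's estimate. They therefore apply uniformly for $x$ near $x_0$, and the zero and its residue depend continuously on $(x,z)$. This proves (iii). ∎
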